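\documentclass[11pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\la}{\lambda}
\newcommand{\BSC}{\mathrm{BSC}}

\title{On decoding a constant fraction of errors on the BSC\\
via bounded differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short self-contained proof of the results of Samorodnitsky and
Sberlo \cite{SS} on the weight distribution of doubly transitive binary linear
codes of constant rate $0<R<1$, and on the performance of these codes on the
binary symmetric channel.

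The weight enumerator of a linear code is an exponential moment of the
dimension of the subcode supported on a random set. We estimate it by a bounded
differences inequality, which follows in a few lines from the concavity of
$u^{\la}$, $0\le\la\le1$. For Reed-Muller codes, a second application of the
same inequality completes the argument, with no use of Fourier analysis,
entropy, or sharp threshold theorems. It shows that Reed-Muller codes of rate
$R$ have vanishing block error probability on $\BSC(p)$, $p<1/2$, when
\[
R ~<~ 1-\log_2\Big(1+2\sqrt{p(1-p)}\Big).
\]
This is the range obtained in \cite{HSS}. It contains that of \cite{SS}, and
stays below capacity. For general doubly transitive codes we also use the
classical sharp threshold lemma, whose proof is included, and we need no
assumption on the minimal distance.
\end{abstract}

\section{Introduction}

Samorodnitsky and Sberlo \cite{SS} proved that the weight distribution
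$(a_0,\ldots,a_n)$ of a doubly transitive binary linear code of rate $0<R<1$
satisfies
\[
a_i ~\le~ 2^{o(n)}\cdot(1-R)^{-2\ln 2\cdot i^*},
\qquad\text{where } i^*=\min\{i,n-i\}.
\]
They also gave versions without the factor $2^{o(n)}$ for Reed-Muller codes,
and for doubly transitive codes of polynomial minimal distance or of small
rate. They concluded that all these codes correct a constant fraction of random
errors, which settled a question from \cite{AHN}. Their proof rests on an
inequality for norms of noisy functions \cite{S}, on the analysis of the
erasure channel (BEC) in \cite{KKMPSU}, and, for Reed-Muller codes, on the
theorem of Bourgain and Kalai \cite{BK}.

Here we prove all these results directly. Our three statements carry the same
numbers as the statements of \cite{SS} which they imply. All codes are binary
and linear, $R$ is a constant, and the length $n$ tends to infinity. A code is
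\emph{(doubly) transitive} if the group of coordinate permutations preserving
it is. We write $W_C(z)=\sum_i a_iz^i$ for the weight enumerator of $C$.

We begin with the bounds which allow a subexponential error.

\begin{proposition}\label{pro:coarse}
Every doubly transitive code $C$ of rate $0<R<1$ satisfies the following
bounds, for $0\le i\le n$.
\begin{itemize}
\item $a_i\le 2^{o(n)}\cdot\big(2^{1-R}-1\big)^{-i^*}$.
\item For any $0\le\theta\le 2^R-1$,
\[
a_i ~\le~ 2^{o(n)}\cdot|C|\cdot
\begin{cases}
(1-\theta)^{-i^*}(1+\theta)^{-(n-i^*)} & \text{if } i^*\le\frac{1-\theta}{2}\,n,\\[3pt]
2^{-n}\binom{n}{i^*} & \text{otherwise.}
\end{cases}
\]
\end{itemize}
\end{proposition}

\begin{remark}\label{rem:constants}
Wherever we have $2^{\la}-1$, the paper \cite{SS} has $\la^{2\ln2}$. Its
statements follow from ours because
\[
\la^{2\ln 2} ~\le~ 2^{\la}-1 \qquad\text{for } 0<\la\le 1.
\]
Indeed, $\log_2(2^{\la}-1)-2\ln\la$ vanishes at $\la=1$, and its derivative
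$\frac{1}{1-2^{-\la}}-\frac2{\la}$ is nonpositive, since $1-2^{-\la}\ge\la/2$
by concavity. The constant $2^{\la}-1$ is not new. It was obtained in
\cite{S2,HSS} from a sharper form of the inequality of \cite{S}.
\end{remark}

For decoding, the error factor has to be removed.

\begin{proposition}\label{pro:fine}
Fix $0<R<1$. The estimates
\[
W_C(z) ~=~ 1+o(1) \qquad\text{and}\qquad
a_i ~\le~ (1+o(1))\cdot z^{-i^*}\quad(0\le i\le n)
\]
are valid in each of the following cases.
\begin{itemize}
\item $C$ is a Reed-Muller code of length $n=2^m$ and rate at most $R$, and
$z=2^{1-R^*}-1$ for a suitable $R^*=R+O\big(\frac{\log m}{\sqrt m}\big)$.
\item $C$ is a doubly transitive code of rate at most $R$, and
$z=2^{\alpha}-1$, where $0<\alpha<1-R$ is a suitable constant depending only on
$R$. For $R\le1/9$ this constant satisfies
$\alpha\ge 1-O\big(R\ln\frac1R\big)$.
\end{itemize}
\end{proposition}

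The second case covers two claims of \cite{SS}. One of them assumes minimal
distance $\Omega(n^c)$, and the other gives $\alpha\ge1-R^{\Omega(1)}$ for
small $R$.

\begin{corollary}\label{cor:BSC}
Fix $0<R<1$ and $0<p<1/2$. Under nearest codeword decoding, the following
families have vanishing block error probability on $\BSC(p)$.
\begin{itemize}
\item Reed-Muller codes whose rates have upper limit at most $R$, provided
\[
R ~<~ 1-\log_2\Big(1+2\sqrt{p(1-p)}\Big),
\]
and in particular provided $R<1-\big(4p(1-p)\big)^{\frac{1}{4\ln2}}$.
\item Doubly transitive codes of rate at most $R$, provided
$2\sqrt{p(1-p)}\le2^{\alpha}-1$, and in particular provided
$\alpha>\big(4p(1-p)\big)^{\frac{1}{4\ln2}}$. Here $\alpha=\alpha(R)$ is given
by Proposition~\ref{pro:fine}. The largest admissible $p$ tends to $1/2$ as
$R\to0$.
\end{itemize}
\end{corollary}

The simplification comes from one elementary inequality,
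Lemma~\ref{lem:main}, applied to two different functions. Applied to the
dimension of the subcode supported on a set, it replaces the norm inequalities
of \cite{S,S2} (see \cite{AHO} for their general form). Applied to the fraction
of subspaces on which a given bit cannot be recovered from erasures, it
replaces the Bourgain-Kalai theorem. The whole proof for Reed-Muller codes
consists of Section~\ref{sec:lemmas}, the first part of
Section~\ref{sec:fine}, and the union bound in Section~\ref{sec:BSC}.

Better decoding thresholds are known today, and we do not reprove them.
Reed-Muller codes achieve capacity on the BSC, by \cite{RP} for bit error and by
\cite{AS} for block error. The simplest proof of this that we know is due to
Pfister \cite{P}. It obtains weak estimates of a bit from the chain rule for
mutual information, and combines their likelihood ratios by Finner's
inequality. From \cite{P}, and its precursor \cite{AS2}, we take the idea of
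using all the subspaces of a given codimension at once. We need it only for
erasures, where counting dimensions suffices, and Lemma~\ref{lem:main} does the
work of Finner's inequality. The method of \cite{P} bypasses the weight
distribution, and it requires suitable punctured codes in addition to symmetry.
In another direction, Hassani, Kudekar, Mondelli and Urbanke \cite{HKMU} use an
interpolation between channels and a correlation inequality to show that codes
achieving capacity on the BEC under block decoding succeed on $\BSC(p)$ when
$R<1-2\sqrt{p(1-p)}$. At rate $1/2$, the fractions of errors allowed for
Reed-Muller codes by \cite{SS}, by Corollary~\ref{cor:BSC}, by \cite{HKMU}, and
by capacity are about $3.8\%$, $4.5\%$, $6.7\%$, and $11\%$.

\section{Proofs}

\subsection{Two lemmas}\label{sec:lemmas}

We write $S\sim\la$ for a random subset of $[n]$ which contains each element
independently with probability $\la$.

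\begin{lemma}\label{lem:main}
Let $\delta>0$, and let $f$ be a real function on the subsets of $[n]$ such that
$0\le f(S\cup\{j\})-f(S)\le\delta$ for all $S$ and $j$. Then for $0\le\la\le1$,
\[
\E_{S\sim z}2^{f(S)} ~\le~ 2^{\,\E_{S\sim\la}f(S)},
\qquad\text{where}\quad z ~=~ \frac{2^{\la\delta}-1}{2^{\delta}-1} ~\ge~ \la-\delta.
\]
\end{lemma}

\begin{proof}
The number $z$ is the slope of the chord of the concave function $u^{\la}$ over
$[1,2^{\delta}]$. Hence $z\ge\la2^{(\la-1)\delta}\ge\la-\delta$, and
$1-z+zu\le u^{\la}$ on this interval. For $S\subseteq[n-1]$, take
$u=2^{f(S\cup\{n\})-f(S)}$ and multiply by $2^{f(S)}$ to get
\[
(1-z)\,2^{f(S)}+z\,2^{f(S\cup\{n\})} ~\le~ 2^{g(S)},
\qquad g(S)=(1-\la)f(S)+\la f(S\cup\{n\}).
\]
The function $g$ satisfies the assumption of the lemma on $[n-1]$, and
$\E_{S\sim\la}g=\E_{S\sim\la}f$. Average over $S\sim z$ and use induction on
$n$, the case $n=0$ being trivial.
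\end{proof}

This is the usual induction of the method of bounded differences \cite{McD},
except that we pay by lowering the density of $S$ rather than by a factor for
each coordinate. A tail bound of the same kind was proved by Alon et al.\
\cite{AGP}, using the entropy method, for an application to prophet
inequalities.

For a code $C$, let $C_S$ be the subcode of words supported in $S$. A word of
weight $i$ is supported in $S\sim z$ with probability $z^i$, which gives the
well-known identity (cf.\ \cite{Gr})
\begin{equation}\label{eq:moment}
W_C(z) ~=~ \E_{S\sim z}|C_S| ~=~ \E_{S\sim z}2^{\dim C_S}.
\end{equation}
The words of $C+(1,\ldots,1)$ supported in $S$, if there are any, form a coset
of $C_S$. So the same count gives $\sum_ia_iz^{n-i}\le W_C(z)$, and therefore
\begin{equation}\label{eq:coeff}
a_i ~\le~ W_C(z)\cdot z^{-i^*}\qquad\text{for } 0<z\le1.
\end{equation}

Call a coordinate $j$ \emph{free for $S$} if some $x\in C_{S\cup\{j\}}$ has
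$x_j=1$. This property is increasing in $S$ and does not depend on whether
$j\in S$. If $C$ is transitive, its probability for $S\sim\la$ is the same for
all $j$. We denote this probability by $h(\la)$; it is an increasing function
of $\la$. (This is the EXIT function used in \cite{KKMPSU}, and the first
inequality below is a weak form of the area theorem.)

\begin{lemma}\label{lem:h}
If $C$ is transitive and has rate at most $R$, then for $0\le\la<1$,
\[
h(\la) ~\le~ \frac{R}{1-\la}
\qquad\text{and}\qquad
W_C\big(2^{\la}-1\big) ~\le~ 2^{\,n h(\la)}.
\]
\end{lemma}

\begin{proof}
For each free $j\notin S$, some codeword restricts to the $j$-th unit vector on
the complement of $S$. These codewords are linearly independent, so there are at
most $Rn$ such $j$. Their expected number is $n(1-\la)h(\la)$, which proves the
first inequality.

Adding an element to $S$ increases $\dim C_S$ by $0$ or $1$. By
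\eqref{eq:moment} and Lemma~\ref{lem:main} with $\delta=1$,
\[
\log_2W_C\big(2^{\la}-1\big) ~\le~ \E_{S\sim\la}\dim C_S ~\le~ n\,h(\la),
\]
where the last step holds because $C_S$ is supported on the free coordinates.
\end{proof}

Thus in each case it remains to show that $h$ is small.

\subsection{Proof of Proposition~\ref{pro:coarse}}

As in \cite{KKMPSU}, double transitivity enters through the sharp threshold
property of symmetric increasing events \cite{KKL,T,FK}. The Appendix contains
a proof of the form we need.

\begin{lemma}\label{lem:threshold}
Let $f$ be an increasing $\{0,1\}$-valued function on the subsets of $[N]$,
invariant under a transitive group of permutations, and let
$h(\la)=\E_{S\sim\la}f(S)$. Then for $0<\la<1$ and $v=\la(1-\la)$,
\[
h' ~\ge~ \frac{\ln N}{8v\ln(1/v)}\cdot h(1-h).
\]
\end{lemma}

Let $C$ be doubly transitive, of rate at most $R$. The lemma applies, with
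$N=n-1$, to the event that coordinate $n$ is free. Let $0<\la_0<\la_1<1-R$. By
Lemma~\ref{lem:h}, the ratio $\frac{h}{1-h}$ is at most $\frac{R}{1-R-\la_1}$
at $\la_1$. Integrating the derivative of $\ln\frac{h}{1-h}$, we get
\begin{equation}\label{eq:decay}
h(\la_0) ~\le~ \frac{R}{1-R-\la_1}\cdot(n-1)^{-J},
\qquad J ~=~ \int_{\la_0}^{\la_1}\frac{d\la}{8v\ln(1/v)} ~\ge~ \frac{\la_1-\la_0}{4}.
\end{equation}
(If $h(\la_0)=0$ there is nothing to prove.)

Take $\epsilon=(\ln n)^{-1/2}$, $\la_0=1-R-2\epsilon$ and
$\la_1=1-R-\epsilon$. Then $h(\la_0)=o(1)$, so
$W_C(2^{\la_0}-1)\le2^{o(n)}$ by Lemma~\ref{lem:h}. Since
$W_C(cz)\le c^nW_C(z)$ for $c\ge1$ and $z\ge0$, it follows that
\begin{equation}\label{eq:coarse}
W_C\big(2^{1-R}-1\big) ~\le~ 2^{o(n)}.
\end{equation}
By \eqref{eq:coeff}, this proves the first claim.

For the second claim, apply \eqref{eq:coarse} to the dual code, which is doubly
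transitive and has rate $1-R$. For $|s|\le\theta$, the MacWilliams identity
gives
\[
\sum_ia_i(1-s)^i(1+s)^{n-i} ~=~ |C|\cdot W_{C^{\perp}}(s) ~\le~ 2^{o(n)}\cdot|C|.
\]
Using both signs of $s$, we get
$a_i(1-s)^{i^*}(1+s)^{n-i^*}\le2^{o(n)}|C|$ for $0\le s\le\theta$. If
$i^*\le\frac{1-\theta}2n$, take $s=\theta$. Otherwise take $s=1-2q$ with
$q=i^*/n$, and use $\binom{n}{i^*}q^{i^*}(1-q)^{n-i^*}\ge\frac1{n+1}$. \qed

\subsection{Proof of Proposition~\ref{pro:fine}}\label{sec:fine}

By Lemma~\ref{lem:h} and \eqref{eq:coeff}, it suffices to show that
$h(1-R^*)=o(1/n)$ in the first case, and that $h(\alpha)=o(1/n)$ in the second.

\medskip\noindent\textbf{Reed-Muller codes.}
Let $C$ consist of the evaluations on $\F_2^m$ of the polynomials of degree at
most $r$, with $m$ large. Let $V$ be a uniformly random linear subspace of
$\F_2^m$ of codimension $t=\lceil4\log_2m\rceil$. The restriction $C|_V$ is the
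Reed-Muller code of degree $r$ in $m-t$ variables, and it is transitive, being
invariant under translations. In $k$ variables the rate is
$\Pr\{\mathrm{Bin}(k,\frac12)\le r\}$, and removing one variable increases it by
$2^{-k}\binom{k-1}{r}=O(1/\sqrt k)$. So $C|_V$ has rate at most
$R'=R+O(t/\sqrt m)$. Set $\la=1-R'-\frac1m$, and for $S\subseteq\F_2^m$ define
\[
F(S) ~=~ \Pr_V\big\{\text{the coordinate $0$ is free for $S\cap V$ in the code } C|_V\big\}.
\]
This function has three properties.
\begin{itemize}
\item If $0$ is free for $S$ in $C$, then $F(S)=1$. Indeed, the codeword which
shows this can be restricted to any $V$.
\item $0\le F(S\cup\{j\})-F(S)\le m^{-4}$. Indeed, adding $j=0$ has no effect,
and a point $j\ne0$ lies in $V$ with probability at most $2^{-t}$.
\item $\E_{S\sim\la}F(S)\le\frac{R'}{1-\la}\le1-\frac1m$, by the first
inequality of Lemma~\ref{lem:h} for $C|_V$.
\end{itemize}
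Apply Lemma~\ref{lem:main} to $f=m^3F$, with $\delta=\frac1m$. For some
$z\ge\la-\frac1m$ we get
\[
h(z)\cdot2^{m^3} ~\le~ \E_{S\sim z}2^{f(S)} ~\le~ 2^{m^3-m^2}.
\]
Hence $h(1-R^*)\le2^{-m^2}=o(1/n)$ for $R^*=R'+\frac2m$.

\medskip\noindent\textbf{Doubly transitive codes.}
Use \eqref{eq:decay} with $\la_0=(1-R)^3$ and $\la_1=(1-R)^2$. It gives
$h(\la_0)=O(n^{-J})$, where $J>0$ depends only on $R$. As in \cite{SS}, we
amplify this by passing to a power of $\la_0$. Let $k=\lceil2/J\rceil$ and
$\alpha=\la_0^k$. A set $S\sim\alpha$ is the intersection of $k$ independent
sets of density $\la_0$, and a coordinate which is free for $S$ is free for each
of them. Therefore
\[
h(\alpha) ~\le~ h(\la_0)^k ~=~ O\big(n^{-2}\big).
\]
If $R\le1/9$, then $\la_1-\la_0\ge\frac34R$, and $v\le3R<1/e$ on
$[\la_0,\la_1]$. So $J\ge\frac{1}{32\ln(1/R)}$, and
$\alpha\ge1-3kR\ge1-O\big(R\ln\frac1R\big)$. \qed

\subsection{Proof of Corollary~\ref{cor:BSC}}\label{sec:BSC}

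We use the standard Bhattacharyya bound. The decoder can fail only if the
channel flips at least half of the support of some nonzero codeword. On a
support of size $i$ there are at most $2^i$ such patterns, each of probability
at most $(p(1-p))^{i/2}$. So the probability of error is at most
\[
\sum_{i\ge1}a_i\Big(2\sqrt{p(1-p)}\Big)^i ~=~ W_C\Big(2\sqrt{p(1-p)}\Big)-1.
\]
In both cases this tends to $0$ by Proposition~\ref{pro:fine}. In the first
case we apply the proposition with a constant $R_1>R$ for which
$2\sqrt{p(1-p)}<2^{1-R_1}-1$ still holds. The conditions with the exponent
$\frac1{4\ln2}$ are sufficient by Remark~\ref{rem:constants}, and the last
assertion holds because $\alpha\to1$ as $R\to0$. \qed

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:threshold}}

This is the standard argument of Kahn, Kalai and Linial \cite{KKL}, for a biased
measure. We may assume that $f$ is not constant. Let $\sigma=\sqrt v\le\frac12$
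and $\psi_j(S)=1_{j\in S}-\la$. The functions
$\phi_A=\prod_{j\in A}(\psi_j/\sigma)$ form an orthonormal basis with respect to
$S\sim\la$. Write $f=\sum_A\hat f(A)\phi_A$, and define a linear operator by
$T\phi_A=\sigma^{|A|}\phi_A$.

We first check Bonami's inequality $\|Tg\|_4\le\|g\|_2$. Since $\E\psi_N=0$,
$\E\psi_N^2\le\frac14$ and $|\psi_N|\le1$, for real $x,y$ we have
\[
\E(x+y\psi_N)^4 ~\le~ x^4+\tfrac32x^2y^2+|xy^3|+\tfrac14y^4 ~\le~ (x^2+y^2)^2.
\]
Write $g=g_0+g_1\psi_N/\sigma$, where $g_0,g_1$ do not depend on the last
coordinate. Then $Tg=Tg_0+\psi_NTg_1$, and by induction on $N$,
\[
\|Tg\|_4^2 ~\le~ \big\|(Tg_0)^2+(Tg_1)^2\big\|_2
~\le~ \|Tg_0\|_4^2+\|Tg_1\|_4^2 ~\le~ \|g_0\|_2^2+\|g_1\|_2^2 ~=~ \|g\|_2^2.
\]

Now let $f_j(S)=f(S\cup\{j\})-f(S\setminus\{j\})\in\{0,1\}$. By symmetry these
functions have a common mean $I$, and $h'=NI$ by the chain rule (the
Margulis-Russo formula). We have
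$\sigma f_j=\sum_{A\ni j}\hat f(A)\phi_{A\setminus\{j\}}$. In particular
$\hat f(\{j\})=\sigma I$ for all $j$, so $\sigma I\le N^{-1/2}$. Moreover,
$\langle f_j,f_j\rangle=I$ and
$\langle f_j,Tf_j\rangle\le\|f_j\|_{4/3}\|Tf_j\|_4\le I^{5/4}$. Summing over
$j$,
\[
\sum_A|A|\,\hat f(A)^2 ~=~ vh',\qquad
\sum_A|A|\,\sigma^{|A|}\hat f(A)^2 ~\le~ vh'\cdot\sigma I^{1/4} ~\le~ vh'\cdot N^{-1/8}.
\]
Choose a nonempty set $A$ with probability $\frac{\hat f(A)^2}{h(1-h)}$, and let
$K=\E|A|=\frac{vh'}{h(1-h)}$. By convexity,
\[
\sigma^K ~\le~ \E\sigma^{|A|} ~\le~ \E|A|\,\sigma^{|A|} ~\le~ K\cdot N^{-1/8}.
\]
Since $K\le2^K\le\sigma^{-K}$, this gives $v^K\le N^{-1/8}$, that is,
$K\ge\frac{\ln N}{8\ln(1/v)}$. \qed

\end{document}
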